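\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=22mm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nf}{N_{\rm frame}}
\newcommand{\Nc}{N_{\rm cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\title{Black-Box Lower Bounds for the Main Algorithm\\ of Chubanov's Method over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Chubanov's method for the feasibility problem over a symmetric cone of rank $r$, a main algorithm rescales the problem using cuts returned by a basic procedure. Kanoh and Yoshise stated that, for every cut parameter $\xi\in(0,1)$, about $r\ln(1/\eps)/\ln(1/\xi)$ calls suffice when some solution has all its eigenvalues in $[\eps,1]$. We prove lower bounds for every randomized main algorithm that learns about the instance only from the basic procedure, where the latter may return any output that passes their stopping test.
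(i) Their count is optimal up to a constant factor if every simple factor of the cone has rank between $2$ and $\xi^{-1/2}$ and $\eps\le\xi^{10}$.
(ii) On the positive semidefinite cone, a count polynomial in $r$ and $\ln(1/\eps)$ is attainable when $\xi\le 1/(2r)$ and unattainable when $\xi r$ is unbounded.
(iii) Suppose that the main algorithm uses only the cuts, as theirs does, and not the rest of the returned Jordan frame. Then for fixed $\xi$ the optimal count on the positive semidefinite cone is $\eps^{-\Theta(r^2)}$, as for exhaustive search. This holds for large $r$ and $\exp(-\exp(cr))\le\eps\le c$, where $c>0$ depends on $\xi$.
\end{abstract}

\section{Introduction}

Chubanov's method \cite{Chubanov} finds a positive vector in the kernel of a matrix. It has been carried over to second-order cones \cite{KT} and to general symmetric cones \cite{PS,LKMT,KY}, where the problem reads
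\[
{\rm P}(\mathcal A)\qquad \mbox{find}\quad x\in\inte\K\quad\mbox{s.t.}\quad \mathcal A(x)=0 .
\]
Here $\K=\K_1\times\dots\times\K_p$ is a product of simple symmetric cones of ranks $r_1,\dots,r_p$. We put $r=\sum_\ell r_\ell$ and $r_{\max}=\max_\ell r_\ell$, and call an instance \emph{$\eps$-feasible} if it has a solution whose eigenvalues all lie in $[\eps,1]$.

All these methods have two layers. A \emph{main algorithm} chooses a scaling of the cone and passes the scaled problem to a \emph{basic procedure}. The latter returns (i) a solution, (ii) a proof of infeasibility, or (iii) information from which the next scaling is built.

The methods differ in (iii). Pe\~na and Soheili \cite{PS} normalize solutions by the Euclidean norm and use a threshold of order $1/r$. Louren\c{c}o et al.\ \cite{LKMT} bound the trace of each block and build the scaling from a whole element of the cone. Kanoh and Yoshise \cite{KY}, following Roos \cite{Roos}, normalize by the largest eigenvalue $\|x\|_\infty$. Their basic procedure returns a Jordan frame in which some members are marked as \emph{cuts}. A cut $c$ satisfies $\ip cx\le\xi\|x\|_\infty$ for every solution $x$ of the scaled problem, where $\xi\in(0,1)$ is a parameter. Propositions 5.1 and 5.2 of \cite{KY} state that, for every $\xi$, at most
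\begin{equation}\label{eq:KY}
r\,\frac{\ln(1/\eps)}{\ln(1/\xi)}-p+1
\end{equation}
calls are needed to find a solution or to rule out $\eps$-feasibility. A constant $\xi$ is attractive because the basic procedure becomes more expensive as $\xi$ decreases. Their experiments use $\xi=1/4$, and the method is a subroutine in \cite{KY2}. They also compare two main algorithms and ask how $\xi$ should be chosen.

We ask how well \emph{any} main algorithm can do with these outputs. We treat the basic procedure as a black box that may give any answer allowed by the stopping test of \cite{KY}. Let $\Nf$ be the optimal worst-case expected number of calls on $\eps$-feasible instances. Let $\Nc\ge\Nf$ be the same quantity for main algorithms that see only the cuts. Both main algorithms of \cite{KY} are of this second kind. Our results are the following.
\begin{itemize}
\item On every symmetric cone,
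\[
\Nf\ge (r-p)\,\frac{\ln(\xi/(24r_{\max}\eps))}{\ln(12/\xi)}-p+1 .
\]
If all $r_\ell\ge2$, $\xi\le r_{\max}^{-2}$ and $\eps\le\xi^{10}$, then $\Nf$ and $\Nc$ both have the order of \eqref{eq:KY}. This covers products of second-order cones with $\xi\le1/4$.
\item On the positive semidefinite cone $\mathbb S^r_+$, we have $\Nc\le 1+6r\ln(1/\eps)$ for $\xi\le1/(2r)$, but
\[
\Nf\ge\frac1{2r}\Bigl(\frac{\xi\ln(1/\eps)}{12}\Bigr)^{\xi r/4}\qquad\mbox{for }\xi\ge 4/r .
\]
\item On $\mathbb S^r_+$ there is an absolute constant $\kappa>0$ such that
\[
\eps^{-\kappa\xi^2r^2}\le\Nc\le\Bigl(\frac5{(1-\xi)\eps}\Bigr)^{r(r+1)/2}
\]
whenever $\eps\le\kappa\xi^4$ and $r^2\ln(1/\eps)\le\exp(\kappa\xi^2r)$. The upper bound is the cost of trying every scaling in a net.
\end{itemize}
The constant $\kappa$ is very small, so we also give a weaker bound with usable constants. For the values $r=50$, $\xi=1/4$, $\eps=10^{-12}$ of the experiments in \cite{KY}, it shows $\Nc>10^{13}$, while \eqref{eq:KY} is below $1000$. Thus \eqref{eq:KY} does not follow from the stopping test, whatever rescaling rule is applied to the cuts.

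These are bounds on what the specification of the basic procedure permits. They do not say that the implementation in \cite{KY}, with its particular starting point, is slow on our instances. They do not apply to main algorithms that inspect $\mathcal A$, and they say nothing about the nonnegative orthant.

We know of no earlier lower bound for all main algorithms in this setting. The black-box framework is that of Nemirovski and Yudin \cite{NY}. Our first bound borrows an idea from Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB}, who study gradient oracles: a negatively curved space holds exponentially many candidates, and a fixed fraction of them can survive each answer. The other bounds work differently. For each scaling we find one answer that is correct for almost all candidates.

Section \ref{sec:pre} sets up the model. Section \ref{sec:general} treats general symmetric cones. Sections \ref{sec:frame} and \ref{sec:cut} bound $\Nf$ and $\Nc$ on the positive semidefinite cone. Section \ref{sec:compare} compares the results with \eqref{eq:KY}, and Section \ref{sec:end} concludes.

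\section{Euclidean Jordan algebras and the black-box model}\label{sec:pre}

\subsection{Notation and basic properties}

We follow \cite{FK}. The Euclidean Jordan algebra of $\K$ has identity $e=(e_1,\dots,e_p)$ and inner product $\ip xy={\rm trace}(x\circ y)$. The quadratic representation $Q_g$ is self-adjoint, $Q_ge=g^2$, and $\det Q_gx=\det(g^2)\det x$. A \emph{scaling} is a finite product of maps $Q_g$ with $g\in\inte\K$. It preserves $\K$ and acts block by block. On $\mathbb S^r_+$ a scaling has the form $X\mapsto BXB^\top$ with $B$ invertible, and a Jordan frame is a set $\{u_iu_i^\top\}$ with orthonormal $u_i$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_E$ for the orthogonal projection onto a subspace $E$.

\begin{proposition}[cf.\ Chapters III and IV of \cite{FK} and Section 8 of \cite{CK}]\label{prop:jordan}
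Let $\K$ be simple of rank $r\ge2$, and let $a\ge1$ be the dimension of its off-diagonal Peirce spaces.
\begin{enumerate}
\item Every scaling $G$ equals $Q_wU$, where $w=(Ge)^{1/2}$ and $U$ is an automorphism of the algebra.
\item If $f_1,f_2$ are distinct members of a Jordan frame, then $Q_{f_1+f_2}$ is the orthogonal projection onto a simple subalgebra of rank two with the same constant $a$.
\item If $f$ is a fixed primitive idempotent and $\omega$ is a uniformly distributed one, then $\ip f\omega$ has law ${\rm Beta}(a/2,a(r-1)/2)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[cf.\ Lemma 2.2 of \cite{DG} and Lemma 2.3 of \cite{Ball}]\label{prop:beta}
For positive integers $i,j$ and $0<z\le1$,
\[
\Pr[{\rm Beta}(i/2,j/2)\le z]\le\bigl(3z(i+j)/i\bigr)^{i/2},\qquad
\Pr[{\rm Beta}(i/2,i/2)\le z]\ge(z/4)^{i/2}.
\]
\end{proposition}

\subsection{Basic procedures and main algorithms}

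Fix $\xi,\eps\in(0,1)$ and an $\eps$-feasible instance, and put $\mathcal L=\ker\mathcal A$. A \emph{call} names a scaling $G$. The stopping test in Section 4.2 of \cite{KY} allows the following answers, which we call \emph{admissible}:
\begin{enumerate}
\item[(a)] a point of $G\mathcal L\cap\inte\K$;
\item[(b)] a Jordan frame $c_1,\dots,c_r$ and a nonempty set $H$ such that, for some $v=\sum_i\lambda_ic_i$ orthogonal to $G\mathcal L$,
\[
H=\Bigl\{i:\ \lambda_i\ne0,\ \sum_j\max\{0,-\lambda_j/\lambda_i\}\le\xi\Bigr\}.
\]
\end{enumerate}
Their other outputs certify infeasibility and cannot occur here. The idempotents $c_i$ with $i\in H$ are the \emph{cuts}. Dividing $\ip v{\bar x}=0$ by $\lambda_i$ gives
\begin{equation}\label{eq:cut}
\ip{c_i}{\bar x}\le\xi\|\bar x\|_\infty\qquad(i\in H,\ \bar x\in G\mathcal L\cap\K).
\end{equation}

A \emph{basic procedure} is any rule that gives admissible answers. It may use randomness and remember earlier calls. A \emph{main algorithm} knows $\K$, $\xi$ and $\eps$, and chooses each scaling from the earlier answers, with unlimited computation and randomness. All rules are taken to be measurable.

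A main algorithm is \emph{frame-based} if it sees the frame and $H$, and \emph{cut-based} if it sees only the cuts. The main algorithms of \cite{KY} are cut-based, since they rescale with $e-(1-\sqrt\xi)\sum_{i\in H}c_i$ and their stopping rules depend only on the cuts.

We count calls up to and including the first answer of type (a), take the expectation, and take the worst case over $\eps$-feasible instances and basic procedures. The infima of this quantity over the two classes of main algorithms are $\Nf$ and $\Nc$. Allowing the main algorithm to output a solution $x$ by itself would save at most one call. Indeed, for $G=Q_{x^{-1/2}}$ we have $e\in G\mathcal L$, and \eqref{eq:cut} excludes a cut.

\subsection{Answers that carry no information}

Our hard instances are lines $\mathcal L=\R x$ with $x\in\inte\K$. Such a line is $\eps$-feasible when $\lambda_{\min}(x)\ge\eps\lambda_{\max}(x)$.

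\begin{lemma}\label{lem:line}
Let $\mathcal L=\R x$ and $\bar x=Gx$. If a Jordan frame satisfies $\ip{c_1}{\bar x}\le\xi\max_j\ip{c_j}{\bar x}$, then this frame with $H=\{1\}$ is admissible.
\end{lemma}
\begin{proof}
The maximum is attained at some $j\ne1$. Put $\beta=\ip{c_1}{\bar x}/\ip{c_j}{\bar x}\in(0,\xi]$ and $v=c_1-\beta c_j$. Then $\ip v{\bar x}=0$. The sum defining $H$ equals $\beta$ at index $1$ and $1/\beta>1$ at index $j$.
\end{proof}

\begin{remark}\label{rem:start}\rm
The basic procedure of \cite{KY} accepts any interior starting point of trace one, and this freedom is enough to produce such cuts. Append three nonnegative variables subject to $w_1+w_2=w_3$. A scaling turns this equation into $\alpha_1w_1+\alpha_2w_2=\alpha_3w_3$ with $\alpha_i>0$. If $\beta<\xi$, start from a multiple of $z+v'$, where
\[
z=M(\bar x,0,1/\alpha_2,1/\alpha_3),\qquad v'=(v,\eta\alpha_1,\eta\alpha_2,-\eta\alpha_3).
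\]
For small $\eta>0$ and large $M$, the point $z+v'$ is interior and its projection $z$ onto the kernel is not. The first iteration then stops with the single cut $c_1$.
\end{remark}

\begin{lemma}\label{lem:hide}
Let $\R x$ be a random $\eps$-feasible instance. Suppose that for every scaling $G$ there is an answer of type (b) whose visible part does not depend on $x$ and which is admissible with probability at least $1-\delta$. Then some instance and basic procedure force an expected number of at least $1/(2\delta)$ calls.
\end{lemma}
\begin{proof}
Let the basic procedure give this answer whenever it is admissible, and a solution otherwise. Fix the random choices of the main algorithm. Until it stops, it names a fixed sequence of scalings. Hence it stops within $k$ calls with probability at most $k\delta$. The expected number of calls is at least $\sum_{k\ge0}\max\{0,1-k\delta\}\ge1/(2\delta)$. Now average over the random choices.
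\end{proof}

\section{Main algorithms over general symmetric cones}\label{sec:general}

\subsection{An upper bound for deep cuts}

The next proposition is the trace--determinant argument of \cite{PS,LKMT}, adapted to \eqref{eq:cut}. Put $\psi(\rho)=\rho-1-\ln\rho$.

\begin{proposition}\label{prop:upper}
If $\rho:=r_{\max}\xi<1$, then $\Nc\le1+r\ln(1/\eps)/\psi(\rho)$.
\end{proposition}
\begin{proof}
Start with $G=I$. On receiving a cut $c$ in block $\ell$, replace $G$ by $Q_gG$, where $g_j=e_j$ for $j\ne\ell$ and
\[
g_\ell^2=\rho^{-1}c+\alpha(e_\ell-c),\qquad \alpha=\frac{r_\ell-1}{r_\ell-\rho}.
\]
Let $x$ be a solution with eigenvalues in $[\eps,1]$, and put $\bar x=Gx$. We claim that $\ip{e_j}{\bar x_j}\le r_j$ for all $j$ throughout. This holds initially. If it holds before a cut, then $\|\bar x\|_\infty\le r_{\max}$, so $\ip c{\bar x}\le\rho$ by \eqref{eq:cut}. The new trace of block $\ell$ is
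\[
\ip{g_\ell^2}{\bar x_\ell}\le\alpha r_\ell+(\rho^{-1}-\alpha)\rho=r_\ell .
\]
The claim and the arithmetic--geometric mean inequality give $\det\bar x\le1$. Initially $\det\bar x\ge\eps^r$, and each cut multiplies it by $\rho^{-1}\alpha^{r_\ell-1}\ge\exp\psi(\rho)$.
\end{proof}

\subsection{Simple symmetric cone case}

We hide a primitive idempotent and answer with randomly rotated frames.

\begin{proposition}\label{prop:simple}
Let $\K$ be simple of rank $r\ge2$, let $\eps<\xi/(24r)$, and let $x=\omega+2\eps e$ for a uniformly distributed primitive idempotent $\omega$. There is a basic procedure for $\R x$ from which every main algorithm receives, in expectation, at least $k^*-1$ answers of type (b), where
\[
k^*=(r-1)\frac{\ln(\xi/(24r\eps))}{\ln(12/\xi)} .
\]
\end{proposition}
\begin{proof}
Write a scaling as $G=Q_wU$, with $Ge=w^2=\sum_jm_jf_j$ and $0<m_1\le\dots\le m_r$. Call $G$ \emph{revealing} if $1-\ip{f_1}{U\omega}<4r\eps/\xi$. By Propositions \ref{prop:jordan} and \ref{prop:beta}, a fixed $G$ is revealing with probability at most
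\[
\delta:=(24r\eps/\xi)^{a(r-1)/2}.
\]
At the first revealing call, the procedure returns a solution.

Suppose that $G$ is not revealing, and put $y=G\omega$. Then $\ip ey=\ip{w^2}{U\omega}\ge4r\eps m_2/\xi$. Let $c$ be a uniformly distributed primitive idempotent in the range of $Q_{f_1+f_2}$. Consider the frame $c,c',f_3,\dots,f_r$, where $c'=f_1+f_2-c$, and the event
\begin{equation}\label{eq:event}
\ip cy\le\tfrac\xi3\ip{f_1+f_2}y .
\end{equation}
The nonnegative multiples of primitive idempotents form a closed set that is invariant under scalings. It therefore contains $Q_{f_1+f_2}y$. The rank-two case of Propositions \ref{prop:jordan} and \ref{prop:beta} now shows that \eqref{eq:event} has probability at least $\sigma:=(\xi/12)^{a/2}$.

Let $M\ge\ip ey/r$ be the largest inner product of $y$ with a member of the frame. Under \eqref{eq:event},
\[
\ip c{Gx}\le\ip cy+2\eps m_2\le\tfrac\xi2\ip{c'}y+\tfrac\xi{2r}\ip ey\le\xi M .
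\]
Since $Gx-y\in\K$, Lemma \ref{lem:line} applies. The procedure draws $c$ conditioned on \eqref{eq:event} and returns this frame with the cut $c$.

Let $Z$ be the number of answers before the first revealing call. Compare with the experiment in which every $c$ is drawn without conditioning. There the scalings are independent of $\omega$. Each true answer has density at most $1/\sigma$ relative to that experiment, so
\[
\Pr[Z=k]\le\sigma^{-k}\delta=\sigma^{k^*-k}.
\]
Hence $k^*-\mathbf EZ\le\sum_{0\le k<k^*}(k^*-k)\sigma^{k^*-k}$. This sum is at most the integral plus the maximum of the unimodal function $t\sigma^t$ on $t\ge0$. As $\sigma\le12^{-1/2}$, it is at most $0.65+0.30<1$.
\end{proof}

\subsection{Non-simple symmetric cone case}

\begin{proposition}\label{prop:product}
On every symmetric cone,
\[
\Nf\ge (r-p)\,\frac{\ln(\xi/(24r_{\max}\eps))}{\ln(12/\xi)}-p+1 .
\]
\end{proposition}
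\begin{proof}
The bound is trivial unless $\eps<\xi/(24r_{\max})$. Let $x_\ell=\omega_\ell+2\eps e_\ell$ with independent uniform primitive idempotents $\omega_\ell$. Then $\R x$ is $\eps$-feasible.

Take the blocks of rank at least two in order. Answer in the current block as in Proposition \ref{prop:simple}, and use fixed frames in the other blocks. At the first call that is revealing for the current block, pass permanently to the next block and treat the same call there. After the last block, return a solution.

These answers are admissible by Lemma \ref{lem:line}. When block $\ell$ is reached, the history is independent of $\omega_\ell$. We can therefore add the bounds of Proposition \ref{prop:simple} over the blocks, and add one for the final call.
\end{proof}

\begin{corollary}\label{cor:tight}
Suppose that all $r_\ell\ge2$, $\xi\le r_{\max}^{-2}$ and $\eps\le\xi^{10}$. With $T=r\ln(1/\eps)/\ln(1/\xi)$, we have $T/18\le\Nf\le\Nc\le1+8T$.
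\end{corollary}
\begin{proof}
Here $\xi\le1/4$ and $p\le r/2\le r-p$. Thus the bound of Proposition \ref{prop:product} is at least $(r-p)\ln(\xi^2/(288r_{\max}\eps))/\ln(12/\xi)$. Since $288r_{\max}\le\xi^{-4.6}$, the first logarithm is at least $\frac13\ln(1/\eps)$. The second is at most $3\ln(1/\xi)$. For the upper bound, use $\psi(r_{\max}\xi)\ge\psi(\sqrt\xi)\ge\frac18\ln(1/\xi)$.
\end{proof}

\section{Frame-based main algorithms over the semidefinite cone}\label{sec:frame}

In this section and the next, $\K=\mathbb S^r_+$. Here the hidden solution is diagonal. After any scaling it is a positive combination of $r$ known rank-one matrices. The following lemma gives a single frame that is a deep cut for each of them.

\begin{lemma}\label{lem:frame}
For every basis $b_1,\dots,b_r$ of $\R^r$ with $r\ge2$, there is an orthonormal basis $u_1,\dots,u_r$ such that
\[
\ip{u_1}{b_i}^2\le\frac2r\max_{j\ge2}\ip{u_j}{b_i}^2\qquad(i=1,\dots,r).
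\]
\end{lemma}
\begin{proof}
For $r=2$, let $u_2$ bisect the smaller angle between the two lines. For $r\ge3$, take by induction a basis $u_1',u_2,\dots,u_{r-1}$ for $b_1,\dots,b_{r-1}$ in their span. Let $n$ be a unit normal to that span, and put
\[
u_1=u_1'\cos\phi+n\sin\phi,\qquad u_r=-u_1'\sin\phi+n\cos\phi .
\]
Choose $\phi_0$ such that $\ip{u_1}{b_r}=0$ at $\phi=\phi_0$, and $\gamma\in(0,\pi/4)$ with $\tan^2\gamma=2/r$. Both choices $\phi=\phi_0\pm\gamma$ give $\ip{u_1}{b_r}^2=\frac2r\ip{u_r}{b_r}^2$.

The two angles differ by $2\gamma<\pi/2$, so one of them is at distance at least $\gamma$ from $\pi\mathbb Z$. For that one, $\cos^2\phi\le r/(r+2)$. For $i<r$ we have $\ip{u_1}{b_i}=\ip{u_1'}{b_i}\cos\phi$. It remains to note that $\frac r{r+2}\cdot\frac2{r-1}\le\frac2r$.
\end{proof}

\begin{proposition}\label{prop:frame}
If $\xi\ge4/r$, then $\Nf\ge\frac1{2r}\bigl(\xi\ln(1/\eps)/12\bigr)^{\xi r/4}$.
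\end{proposition}
\begin{proof}
Let $X={\rm diag}(x_1,\dots,x_r)$, where the $\ln x_i$ are independent and uniform on $[\ln\eps,0]$. Given $B$ with columns $b_i$, we have $\bar X=BXB^\top=\sum_ix_ib_ib_i^\top$. Take the basis of Lemma \ref{lem:frame}, which depends only on $B$, and put $y_i=x_i\max_j\ip{u_j}{b_i}^2$. Then
\[
u_1^\top\bar Xu_1\le\frac2r\sum_iy_i,\qquad \max_ju_j^\top\bar Xu_j\ge\max_iy_i .
\]
By Lemma \ref{lem:line}, this frame with $H=\{1\}$ is admissible unless $\sum_iy_i>\frac{\xi r}2\max_iy_i$. In that case some $i$ satisfies
\[
\sum_{j\ne i}Z_{ij}>\frac{\xi r}2-1\ge\frac{\xi r}4,\qquad\mbox{where }Z_{ij}=\frac{y_j}{y_i}\,\mathbf 1[y_j\le y_i].
\]
Given $x_i$, the $Z_{ij}$ are independent and lie in $[0,1]$. The density of $\ln y_j$ is at most $1/\ln(1/\eps)$, and hence so is the mean of $Z_{ij}$. By the Chernoff bound, a sum of such variables with mean at most $\mu$ exceeds $t$ with probability at most $(3\mu/t)^t$. A union bound over $i$ lets us apply Lemma \ref{lem:hide} with $\delta=r\bigl(12/(\xi\ln(1/\eps))\bigr)^{\xi r/4}$.
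\end{proof}

Taking $\ln(1/\eps)=3r^2$ gives $\Nf\ge r^{\xi r/4-1}/2$. A bound polynomial in $r$ and $\ln(1/\eps)$ therefore forces $\xi=O(1/r)$. Conversely, Proposition \ref{prop:upper} gives $\Nc\le1+6r\ln(1/\eps)$ for $\xi\le1/(2r)$.

\section{Cut-based main algorithms over the semidefinite cone}\label{sec:cut}

\subsection{Outline of the argument}

We first record the cost of ignoring the cuts altogether.

\begin{proposition}\label{prop:net}
$\Nc\le\bigl(5/((1-\xi)\eps)\bigr)^{r(r+1)/2}$.
\end{proposition}
\begin{proof}
Let $\eta=(1-\xi)/2$. By comparing volumes, the set $\{\eps I\preceq X\preceq I\}$ contains an $\eta\eps$-net in the operator norm of at most the stated size. Call $Q_{S^{-1/2}}$ for each $S$ in the net. For one of them, a scaled solution has all its eigenvalues in $[1-\eta,1+\eta]$. Since $(1-\eta)/(1+\eta)>\xi$, \eqref{eq:cut} excludes a cut.
\end{proof}

For the lower bounds we describe a scaling $B$ by $S=(B^\top B)^{-1}$. We put
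\[
\lambda_S(X)=\lambda_{\max}(BXB^\top)=\min\{\lambda:X\preceq\lambda S\}.
\]

\begin{lemma}\label{lem:q}
Let $q\ne0$, and let $u$ be the unit vector in the direction $B^{-\top}q$. Then $uu^\top$ is the only cut of some admissible answer for $\R X$, provided that
\begin{equation}\label{eq:q}
q^\top Xq\le\frac\xi{1+\xi}\,\lambda_S(X)\,q^\top Sq .
\end{equation}
\end{lemma}
\begin{proof}
Put $\bar X=BXB^\top$. Then $u^\top\bar Xu=q^\top Xq/q^\top Sq$. Choose a unit vector $u'\perp u$ such that the plane of $u$ and $u'$ contains a top eigenvector of $\bar X$. The trace of $\bar X$ on this plane is at least $\lambda_S(X)$, so $u'^\top\bar Xu'\ge\lambda_S(X)/(1+\xi)$. Extend $u,u'$ to an orthonormal basis and apply Lemma \ref{lem:line}.
\end{proof}

For each $S$ we need one $q$ that satisfies \eqref{eq:q} for all but a fraction $\eps^{\Omega(r^2)}$ of the candidates $X$. Our candidates are close to $WW^\top$, where $W$ has $h$ columns and $h/r$ is small. We fix a list of test vectors in advance. We then build $W$ digit by digit along a tree, from matrices that overlap little with every test vector. A scaling can suppress the leading digits of $W$ only at a few nodes of the tree. We take $q$ to be a slight modification of a test vector that suits those few nodes.

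\subsection{How to generate the instances}

Put
\[
h=\lfloor10^{-19}\xi^2r\rfloor,\quad D=\lfloor\ln(1/\eps)/30\rfloor,\quad m=2Dr,\quad n=200Dr^2,\quad b=\lceil\exp(hr/4)\rceil,\quad\tau=\tfrac1{1200}.
\]
In this subsection we assume
\begin{equation}\label{eq:ass}
D\ge1,\qquad n\le\exp(h/64).
\end{equation}
In particular $h\ge300$.

We use two standard facts \cite{DS}. First, the expected extreme singular values of a standard Gaussian $i\times j$ matrix with $i\le j$ lie in $[\sqrt j-\sqrt i,\sqrt j+\sqrt i]$. Second, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$.

Call $z\in\R^r$ \emph{typical} for a subspace $E$ if
\[
\tfrac12\sqrt{\dim E}\le|\Pi_Ez|\le\tfrac32\sqrt{\dim E}.
\]

\begin{lemma}\label{lem:test}
There are $z_1,\dots,z_n\in\R^r$ such that, for every subspace $E$ with $\dim E\ge h$, at most $32r$ of them are not typical for $E$.
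\end{lemma}
\begin{proof}
Take independent standard Gaussian vectors. Fix $k\in[h,r]$ and $16r$ of the vectors, and let $\Gamma$ be the matrix with these columns. The maximum and the minimum of $\|\Pi_E\Gamma\|_F$ over $\dim E=k$ are $1$-Lipschitz functions of $\Gamma$. Their means lie in $[3\sqrt{kr},5\sqrt{kr}]$. So, except with probability $2\exp(-hr/2)$,
\[
2\sqrt{kr}\le\|\Pi_E\Gamma\|_F\le6\sqrt{kr}\qquad\mbox{for all $E$ of dimension $k$}.
\]
There are at most $rn^{16r}\le r\exp(hr/4)$ choices of $k$ and of the columns. With positive probability the display holds for all of them. Then neither of the two inequalities defining typicality fails for $16r$ vectors.
\end{proof}

Fix these vectors. Take a rooted tree of depth $D$ in which each inner node has $b$ children. We attach a matrix $\Delta_\nu\in\R^{r\times h}$ to each node $\nu$ other than the root, and put
\[
W_{\rm root}=0,\qquad W_\nu=W_{{\rm parent}(\nu)}+\tau^{t-1}\Delta_\nu\quad\mbox{for $\nu$ at depth $t$}.
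\]
Let $\Pi$ be an orthogonal projection of rank $\lceil r/2\rceil$. The root is \emph{active} for $\Pi$. A node $\nu$ at depth $t\ge1$ is active if its parent is active and $\|\Pi W_\nu\|\le\tau^{t-1}\sqrt r/100$.

\begin{lemma}\label{lem:tree}
The matrices $\Delta_\nu$ can be chosen so that
\begin{enumerate}
\item[(i)] $\|\Delta_\nu\|\le3\sqrt r$ and $|\Delta_\nu^\top z_i|\le2\sqrt h\,|z_i|$ for all $\nu$ and $i$, and
\item[(ii)] for every $\Pi$, at most $m$ nodes are active.
\end{enumerate}
\end{lemma}
\begin{proof}
A standard Gaussian $r\times h$ matrix violates (i) with probability at most $\exp(-r/2)+n\exp(-h/2)\le1/2$. Draw the $\Delta_\nu$ independently from the Gaussian law conditioned on (i). Then $\|W_\nu\|\le6\sqrt r$ for all $\nu$.

The set of projections of rank $\lceil r/2\rceil$ contains a $2\tau^D$-net in the operator norm with at most $(1+\tau^{-D})^{r^2}\le\exp(8Dr^2)$ members. Suppose that (ii) fails for $\Pi$. List $m$ distinct active nodes, each a child of the root or of an earlier node in the list. There are at most $(mb)^m$ such lists. Since $12\tau=1/100$, a nearest member $\Pi'$ of the net satisfies
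\begin{equation}\label{eq:weak}
\|\Pi'W_\nu\|\le\tau^{t-1}\sqrt r/50
\end{equation}
at every listed node $\nu$, where $t$ is its depth.

Now fix $\Pi'$ and the list, and reveal the matrices in the order of the list. Given the earlier ones, \eqref{eq:weak} confines $\Pi'\Delta_\nu$ to a Frobenius ball of radius $\sqrt{hr}/50$ in a space of dimension $M=h\lceil r/2\rceil$. A ball of radius $\rho\sqrt M$ in $\R^M$ has standard Gaussian measure at most $(1.65\rho)^M$, as one sees by multiplying its volume by the largest density. Here $\rho\le\sqrt2/50$, so $1.65\rho<\exp(-3)$. Allowing for the conditioning on (i), \eqref{eq:weak} has conditional probability at most $2\exp(-3hr/2)$.

Since $2mb\le\exp(hr/2)$, (ii) fails with probability at most
\[
\exp(8Dr^2)\,\bigl(2mb\exp(-3hr/2)\bigr)^m\le\exp(8Dr^2-mhr)<1 .\qedhere
\]
\end{proof}

Fix such a tree. Each leaf $\omega$ defines the candidate
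\[
X_\omega=W_\omega W_\omega^\top+h\tau^{2D}I .
\]

\subsection{A common cut for almost all instances}

\begin{proposition}\label{prop:common}
Assume \eqref{eq:ass}. For every $S\succ0$ there is a $q\ne0$ such that \eqref{eq:q} holds with $X=X_\omega$ for all but at most $m$ leaves $\omega$.
\end{proposition}
\begin{proof}
\emph{Choice of $q$.} Let $\theta_1\ge\dots\ge\theta_r$ be the eigenvalues of $S$, and put $s=\lceil\sqrt{hr}\rceil$. Then $h\le s\le\lfloor r/2\rfloor$. Let $V$ and $V'$ be spanned by the first $s$ and the first $\lfloor r/2\rfloor$ eigenvectors. Put $\theta=\theta_s$, $\theta'=\theta_{\lfloor r/2\rfloor}$ and $\Pi=I-\Pi_{V'}$.

Let $\Phi$ have the eigenvectors of $S$ and the eigenvalues $\min\{1,\sqrt{\theta/\theta_j}\}$. Then
\begin{equation}\label{eq:Phi}
0\preceq I-\Phi\preceq\Pi_V,\qquad\Phi^2\preceq\theta S^{-1},\qquad\Phi S\Phi\succeq\theta\Pi_V,\qquad\Phi S\Phi\succeq\theta'\Pi_{V'} .
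\end{equation}
For each node $\nu$ that is active for $\Pi$, let $E_\nu$ be an $h$-dimensional subspace containing the range of $\Phi W_\nu$. Since $32r(m+3)<n$, Lemmas \ref{lem:test} and \ref{lem:tree} give a test vector $z$ that is typical for $\R^r$, $V$, $V'$ and every $E_\nu$. Put $q=\Phi z$. By \eqref{eq:Phi},
\begin{equation}\label{eq:qSq}
q^\top Sq\ge\theta s/4,\qquad q^\top Sq\ge\theta'r/12 .
\end{equation}

Let $\omega$ be any leaf that is not active. Write $W=W_\omega$, $\lambda=\lambda_S(X_\omega)$ and $Y=(\lambda\,q^\top Sq)^{1/2}$. Note that $\lambda\ge\|S^{-1/2}W\|^2$. Let $\nu$ be the last active node on the path to $\omega$, and let $t<D$ be its depth.

\emph{A lower bound for $Y$.} The next node $\nu'$ on the path is not active, so $\|\Pi W_{\nu'}\|>\tau^t\sqrt r/100$. Also $\|W-W_{\nu'}\|\le6\tau^{t+1}\sqrt r=\tau^t\sqrt r/200$. Hence $\sqrt{\lambda\theta'}\ge\|\Pi W\|\ge\tau^t\sqrt r/200$. Together with \eqref{eq:qSq}, this gives
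\begin{equation}\label{eq:Y}
Y\ge\tfrac12\sqrt{\lambda\theta s},\qquad Y\ge\tau^tr/700 .
\end{equation}

\emph{An upper bound for $q^\top X_\omega q$.} Put $R=W-W_\nu$. Lemma \ref{lem:tree}(i) and $|z|\le\frac32\sqrt r$ give $\|R\|\le6\tau^t\sqrt r$ and $|R^\top z|\le6\tau^t\sqrt{hr}$. We split
\[
W^\top q=(\Phi W_\nu)^\top z+R^\top z-R^\top(I-\Phi)z .
\]
By \eqref{eq:Phi}, $\|\Phi W_\nu\|\le\|\Phi W\|+\|R\|\le\sqrt{\theta\lambda}+6\tau^t\sqrt r$. As $z$ is typical for $E_\nu$ and $V$,
\[
|(\Phi W_\nu)^\top z|\le\tfrac32\sqrt{h\theta\lambda}+9\tau^t\sqrt{hr},\qquad
|R^\top(I-\Phi)z|\le9\tau^t\sqrt{sr}.
\]
Finally $\sqrt h\,\tau^D|q|\le\frac32\tau^t\sqrt{hr}$. Add these bounds, and use \eqref{eq:Y} and $\sqrt{hr}\le s\le2\sqrt{hr}$:
\[
\sqrt{q^\top X_\omega q}\le\tfrac32\sqrt{h\theta\lambda}+26\tau^t\sqrt{sr}
\le\Bigl(3\sqrt{h/s}+18200\sqrt{s/r}\Bigr)Y\le3\cdot10^4\,(h/r)^{1/4}\,Y .
\]
By the choice of $h$, $q^\top X_\omega q\le\frac\xi2Y^2$, which implies \eqref{eq:q}. At most $m$ leaves are active, so the proof is complete.
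\end{proof}

\begin{proposition}\label{prop:main}
Let $\kappa=10^{-42}$. If $\eps\le\kappa\xi^4$ and $r^2\ln(1/\eps)\le\exp(\kappa\xi^2r)$, then $\Nc\ge\eps^{-\kappa\xi^2r^2}$.
\end{proposition}
\begin{proof}
The hypotheses give $\ln(1/\eps)\ge96$ and $\kappa\xi^2r\ge4$. Hence $D\ge\ln(1/\eps)/60\ge1$ and $h\ge\frac12\cdot10^{-19}\xi^2r$. Moreover,
\[
n\le7r^2\ln(1/\eps)\le\exp(2\kappa\xi^2r)\le\exp(h/64),
\]
so \eqref{eq:ass} holds.

The eigenvalues of $X_\omega$ lie in $[h\tau^{2D},37r]$. We have $37r/h\le10^{21}\xi^{-2}\le\eps^{-1/2}$ and $\tau^{-2D}\le\exp(15D)\le\eps^{-1/2}$. Thus every $\R X_\omega$ is $\eps$-feasible.

Choose $\omega$ uniformly among the $b^D$ leaves. By Proposition \ref{prop:common} and Lemma \ref{lem:q}, Lemma \ref{lem:hide} applies with $\delta=m/b^D$. Therefore
\[
\Nc\ge\frac{\exp(Dhr/4)}{4Dr}\ge\exp(Dhr/5)\ge\eps^{-hr/300}\ge\eps^{-\kappa\xi^2r^2}.\qedhere
\]
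\end{proof}

\subsection{An explicit family of instances}

The next bound has an exponent of order $r$ rather than $r^2$. In return it has small constants and holds for all $\eps$. It rests on a fact familiar from quantum information: a maximally entangled unit vector in $\R^k\otimes\R^k$ has squared inner product at most $1/k$ with every unit product vector.

\begin{proposition}\label{prop:explicit}
Let $k=\lceil1/\xi\rceil+2$ and $l=\lfloor r/k\rfloor$. If $l\ge k$, then $\Nc\ge\frac12(6k^3\eps)^{-(l-k+1)/2}$.
\end{proposition}
\begin{proof}
We may assume $6k^3\eps<1$. For a uniformly distributed unit vector $w\in\R^l$, let
\[
X=\bigl((ww^\top+2\eps I_l)\otimes I_k\bigr)\oplus I_{r-lk}.
\]
Then $\R X$ is $\eps$-feasible. Given $S$, let $S_0$ be its leading principal block of order $lk$. We choose $q$ supported on that block. Let $o_1,\dots,o_k$ be the standard basis of $\R^k$, and define $T\succ0$ of order $l$ by
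\[
f^\top Tf=\sum_j(f\otimes o_j)^\top S_0^{-1}(f\otimes o_j).
\]
The matrix $S_0^{-1/2}(ww^\top\otimes I_k)S_0^{-1/2}$ has rank $k$ and trace $w^\top Tw$. Hence $\lambda_S(X)\ge w^\top Tw/k$.

Let $t_1\le\dots\le t_l$ be the eigenvalues of $T$, with orthonormal eigenvectors $f_i$. For an orthonormal basis $y_1,\dots,y_k$ of $\R^k$, put $q=\sum_{i\le k}\sqrt{t_i}\,f_i\otimes y_i$. Then
\[
q^\top Xq=\sum_{i\le k}t_i\bigl(\ip{f_i}w^2+2\eps\bigr)\le w^\top Tw+2\eps kt_k .
\]
The mean of $q^\top Sq$ over a uniformly random basis is
\[
\frac1k\sum_{i\le k}t_i\sum_j(f_i\otimes o_j)^\top S_0(f_i\otimes o_j)\ge\frac1k\sum_{i\le k}t_i\cdot\frac{k^2}{t_i}=k^2 .
\]
Here we used $u^\top S_0u\ge1/u^\top S_0^{-1}u$ for unit $u$, and the arithmetic--harmonic mean inequality. Fix a basis with $q^\top Sq\ge k^2$. The resulting $q$ does not depend on $w$.

Put $\beta=\sum_{i\ge k}\ip{f_i}w^2$, so that $w^\top Tw\ge t_k\beta$. Then
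\[
\frac{q^\top Xq}{\lambda_S(X)\,q^\top Sq}\le\frac1k+\frac{2\eps}\beta .
\]
If $\beta\ge2k(k-1)\eps$, the right side is at most $1/(k-1)\le\xi/(1+\xi)$, so \eqref{eq:q} holds. The law of $\beta$ is ${\rm Beta}((l-k+1)/2,(k-1)/2)$, and $l/(l-k+1)\le k$. By Proposition \ref{prop:beta}, Lemma \ref{lem:hide} applies with $\delta=(6k^3\eps)^{(l-k+1)/2}$.
\end{proof}

\section{Comparison with the bound of Kanoh and Yoshise}\label{sec:compare}

Table \ref{tab} collects the bounds. Corollary \ref{cor:tight} shows that, for deep cuts and cones without rank-one factors, no main algorithm improves on \eqref{eq:KY} by more than a constant factor.

\begin{table}[h]
\centering
\caption{Number of calls of the basic procedure, in the ranges of $\eps$ and $r$ of the cited statements}\label{tab}
\begin{tabular}{llll}\toprule
Cone & $\xi$ & Bound & Statement\\\midrule
all $r_\ell\ge2$ & $\le r_{\max}^{-2}$ & $\Nf,\Nc=\Theta(r\ln(1/\eps)/\ln(1/\xi))$ & Corollary \ref{cor:tight}\\
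$\mathbb S^r_+$ & $\le1/(2r)$ & $\Nc\le1+6r\ln(1/\eps)$ & Proposition \ref{prop:upper}\\
$\mathbb S^r_+$ & $\ge4/r$ & $\Nf\ge(\xi\ln(1/\eps)/12)^{\xi r/4}/(2r)$ & Proposition \ref{prop:frame}\\
$\mathbb S^r_+$ & fixed & $\Nc=\eps^{-\Theta(r^2)}$ & Propositions \ref{prop:net}, \ref{prop:main}\\\bottomrule
\end{tabular}
\end{table}

For constant $\xi$, our bounds are incompatible with \eqref{eq:KY}. At $r=50$, $\xi=1/4$ and $\eps=10^{-12}$, Proposition \ref{prop:explicit} has $k=6$ and $l=8$. It gives $\Nc\ge\frac12(1296\cdot10^{-12})^{-3/2}>10^{13}$, whereas \eqref{eq:KY} is about $997$.

The reason lies in the proof of Proposition 5.1 of \cite{KY}. That proof uses that a solution with $\|x\|_\infty\le1$ keeps this property after rescaling. This is true on the orthant but not on $\mathbb S^2_+$. The matrix
\[
X=\frac1{1+\xi}\begin{pmatrix}\xi&\sqrt\xi\\ \sqrt\xi&1\end{pmatrix}
\]
has norm one and is orthogonal to $v={\rm diag}(1,-\xi)$. The rescaling for the cut ${\rm diag}(1,0)$ maps it to a matrix of norm $2/(1+\xi)>1$. Shrinking the off-diagonal entries slightly gives a positive definite example. Proposition \ref{prop:frame} shows that no other use of the returned frame restores a polynomial bound.

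Choosing the parameter anew at each call, as suggested in \cite{KY}, does not avoid these bounds. The answers of Lemma \ref{lem:line} are admissible for every parameter in $[\xi,1)$. All our lower bounds therefore hold for adaptively chosen parameters that are at least $\xi$.

\section{Concluding remarks}\label{sec:end}

We have studied main algorithms that rely only on the stopping test of Kanoh and Yoshise. Within the ranges stated above, we found the following.
\begin{itemize}
\item With deep cuts and no rank-one factors, the order $r\ln(1/\eps)/\ln(1/\xi)$ is optimal.
\item On the positive semidefinite cone, a polynomial bound needs $\xi=O(1/r)$. This is the order of the threshold used by Pe\~na and Soheili.
\item With constant $\xi$, the cuts alone improve on exhaustive search by at most a constant factor in the exponent.
\end{itemize}
A polynomial method with constant $\xi$ must therefore return more than the frame, for example the eigenvalues of $v$, or be analyzed through properties of a particular basic procedure. We have not determined the exact growth of $\Nf$ for constant $\xi$, or the dependence on $\xi$ of the exponent of $\Nc$.

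\begin{thebibliography}{99}
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.
\bibitem{Chubanov} S. Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.} 153, 2015.
\bibitem{CK} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.} 20, 2007.
\bibitem{CB} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. \emph{COLT}, 2022.
\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 2001.
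\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.
\bibitem{KY} S. Kanoh and A. Yoshise. A new extension of Chubanov's method to symmetric cones. arXiv:2110.09854, revision of April 2023.
\bibitem{KY2} S. Kanoh and A. Yoshise. Post-processing with projection and rescaling algorithms for semidefinite programming. arXiv:2401.10429, 2024.
\bibitem{KT} T. Kitahara and T. Tsuchiya. An extension of Chubanov's polynomial-time linear programming algorithm to second-order cone programming. \emph{Optim. Methods Softw.} 33, 2018.
\bibitem{LKMT} B. F. Louren\c{c}o, T. Kitahara, M. Muramatsu and T. Tsuchiya. An extension of Chubanov's algorithm to symmetric cones. \emph{Math. Program.} 173, 2019.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
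\bibitem{PS} J. Pe\~na and N. Soheili. Solving conic systems via projection and rescaling. \emph{Math. Program.} 166, 2017.
\bibitem{Roos} K. Roos. An improved version of Chubanov's method for solving a homogeneous feasibility problem. \emph{Optim. Methods Softw.} 33, 2018.
\end{thebibliography}

\end{document}
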